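# The Price of Unbalanced Gaps in Satisficing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A satisficing learner is content with any arm whose mean exceeds a known threshold $S$. Rouyer, Ortner and Auer (2024) showed that, with two arms, a threshold much closer to one arm than to the other costs only a logarithmic factor. Do unbalanced gaps remain this cheap when several arms are sufficient? We show that they do not. We compare the learner with an oracle that knows the means up to relabeling, and we measure the imbalance of an excess gap $a$ and an insufficiency gap $b$ by $\kappa=(a+b)^2/(4ab)$. With $K$ arms, the best achievable ratio of the two regrets is $\Theta(K\log(1+\kappa/K))$. The price is thus linear in the imbalance until the imbalance exceeds the number of arms. One algorithm attains this rate for all $\kappa$ and has logarithmic regret when no arm is sufficient. A parameter of the algorithm shifts the price between the two sides of the threshold at the optimal exchange rate. Finally, in the limit of small gaps and many arms, the price is exactly $\kappa$.

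## 1 Introduction

In a satisficing bandit problem, the learner is charged only for playing arms whose mean is below a known threshold $S$. If some arm is above the threshold, the total charge can be bounded independently of the horizon (Michel et al., 2023). The size of this constant depends on where the threshold falls between the arms.

Rouyer et al. (2024) studied this dependence through a regret that compares each insufficient arm with the worst sufficient arm. Consider two arms at distance $\Delta$, the better of which exceeds $S$ by $\Delta_*$. They proved a lower bound of order $\log(\Delta/\Delta_*)/\Delta$ and nearly matched it with their `uncertain-UCB` algorithm. A learner who knows both means, but not which arm has which, pays order $1/\Delta$. Unbalanced gaps therefore appear to cost a logarithm.

However, their regret differs from the standard one only when several arms are sufficient, and their lower bounds use a single sufficient arm. Additional sufficient arms make the problem easier: with $m$ equally good ones, an informed learner plays each insufficient arm $m$ times less often. We ask what unbalanced gaps cost a learner that should also collect this benefit.

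Our first contribution is a lower bound on the regret of the informed learner, which holds for every configuration of gaps and has the optimal constant. We then determine the best ratio between the regrets of the uninformed and the informed learner. For $K$ arms and imbalance $\kappa$, it is of order
$$K\log\left(1+\frac{\kappa}{K}\right).$$
This is logarithmic in $\kappa$ for $K=2$ and linear for $K\ge\kappa$. The reason is that an arm barely above $S$ looks, for a long time, like an arm barely below it. In the first case the learner should stay with the arm, and in the second it should search through many others.

The upper bound is achieved by a new algorithm, `ranked-UCB`. A different tuning of it has regret $O(\sum_i\log(1+\Delta_i/\Delta_*)/\Delta_i)$ for any number of arms, which closes the gap between the two-armed bounds of Rouyer et al. (2024). Lastly, we find the exact price for small gaps and many arms, and show that a simple restarting rule attains it.

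### 1.1 Related Literature

Time-independent regret under side information on the means was studied by Bubeck et al. (2013) and Garivier et al. (2019). For satisficing, Michel et al. (2023) and Feng et al. (2025) give bounds that are polynomial in the inverse gaps to the threshold. The closest work is Rouyer et al. (2024), whose lower bound also reflects a problem about $S$. A later version appeared at ICML 2026. We have not seen its full text; to our knowledge it gives a $K$-armed bound of order $\sum_i\log(K/\Delta_*)/\Delta_i$ and a nearly matching lower bound. In bounds of this form, the cost of an insufficient arm does not decrease with the number of sufficient arms.

The benefit of many good arms is known in pure exploration, where it can be obtained adaptively up to logarithmic factors (Jamieson et al., 2016; Katz-Samuels & Jamieson, 2020). For minimax standard regret, adapting to the number of optimal arms is impossible (Zhu & Nowak, 2020; Ji et al., 2026). Zhu and Nowak also show that it becomes possible, up to logarithmic factors, when the optimal mean is known. Our results quantify how well a threshold serves this purpose for horizon-free regret.

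We borrow several ideas. Random relabeling and swapping two arms in a lower bound appear in Simchowitz et al. (2017). Our confidence widths are of the MOSS type (Audibert & Bubeck, 2009), and Lattimore (2015) used such widths with unequal weights on the arms. Our random ranks play the role of the random subsets of Katz-Samuels & Jamieson (2020). The restarting rule is the CUSUM search of Lai et al. (2011), and is close to the satisficing rule of Tamatsukuri & Takahashi (2019).

## 2 Problem Setting and Notation

There are $K\ge2$ arms. Arm $k$ has mean $\mu_k\in[S-1,S+1]$, and its $n$-th play reveals the $n$-th element of an i.i.d. sequence. The sequences are independent across arms and sub-Gaussian: $\mathbb E[e^{\zeta(X-\mu_k)}]\le e^{\zeta^2/2}$ for all real $\zeta$. A problem is *Gaussian* if each arm has law $\mathcal N(\mu_k,1)$. Algorithms may be randomized.

We write $\hat\mu_{k,n}$ for the average of the first $n$ rewards of arm $k$, and $N_k$ for its total number of plays over the infinite horizon. As usual, $\mu^*=\max_k\mu_k$, $\Delta_k=\mu^*-\mu_k$ and $\Delta_*=\mu^*-S$. The standard pseudo-regret after $T$ rounds is $R_T$.

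The *sufficient* and *insufficient* arms are $\mathcal G=\{j:\mu_j>S\}$ and $\mathcal B=\{i:\mu_i<S\}$. Their gaps to the threshold are $a_j=\mu_j-S$ and $b_i=S-\mu_i$. A problem is *realizable* if $\mathcal G\neq\emptyset$. It is *proper* if, in addition, $\mathcal B\ne\emptyset$ and no mean equals $S$. With $\bar\mu=\min_{j\in\mathcal G}\mu_j$, the regret of Rouyer et al. (2024) increases with the horizon to
$$\bar{\mathcal R}(\nu)=\sum_{i\in\mathcal B}(\bar\mu-\mu_i)\,\mathbb E_\nu[N_i].$$

**Definition 2.1.** The *oracle regret* $\mathrm{OPT}(\nu)$ is the infimum, over all algorithms, of the average of $\bar{\mathcal R}$ over the $K!$ relabelings of $\nu$.

Equivalently, it is the least regret of an algorithm that is designed for $\nu$ but is *symmetric*, meaning that it starts by relabeling the arms uniformly at random.

**Definition 2.2.** The *imbalance* of a proper problem is
$$\max_{i\in\mathcal B,\,j\in\mathcal G}\frac{(a_j+b_i)^2}{4a_jb_i}\ \ge 1 .$$
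We let $\mathcal E=\mathcal E(K,\kappa)$ be the class of proper Gaussian problems with $K$ arms and imbalance at most $\kappa$. The *price of unbalanced gaps* is
$$\Pi(K,\kappa)=\inf_{\text{algorithms}}\ \sup_{\nu\in\mathcal E}\frac{\bar{\mathcal R}(\nu)}{\mathrm{OPT}(\nu)}.$$

The imbalance can go in two directions. The subclass $\mathcal E_+$ contains the problems with $a_j\le b_i$ for all $i,j$, where the threshold is closer to the sufficient arms. The subclass $\mathcal E_-$ contains those with $b_i\le a_j$ for all $i,j$. For a given algorithm, $r_+$ and $r_-$ are the suprema of $\bar{\mathcal R}/\mathrm{OPT}$ over these subclasses. Both are at least $1$, since the subclasses are closed under relabeling.

## 3 A Lower Bound for Several Sufficient Arms

In this section, we bound the oracle regret. All our lower bounds follow from one change-of-measure inequality, in which the usual Kullback–Leibler divergence is replaced by a divergence glued together from its two directions.

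**Lemma 3.1.** *Let $\nu,\nu'$ be Gaussian problems and $d_k=|\mu_k-\mu'_k|$. Let $D\cup D'=\{k:d_k>0\}$, and let $F$ be the event that some arm of $D\cup D'$ is played infinitely often. For every algorithm and every $\theta\ge1$,*
$$\sum_{k\in D}d_k^2\,\mathbb E_\nu[N_k]+\theta\sum_{k\in D'}d_k^2\,\mathbb E_{\nu'}[N_k]\ \ge\ 2\,\mathbb P_\nu[F]+2\theta\,\mathbb P_{\nu'}[F]-2(\theta-1-\log\theta).$$

*Proof.* Let $g_1(y)=2(y-1-\log y)$ and $g_2(y)=2(y\log y-y+1)$. Define $f=g_2$ on $(0,1]$ and $f=g_1$ on $[1,\infty)$. Then $0\le f(y)\le2+2y$, with $f(y)\to2$ as $y\to0$ and $f(y)/y\to2$ as $y\to\infty$. Moreover, $f$ is twice continuously differentiable with $f''=\min(g_1'',g_2'')$. Hence $g_1-f$ and $g_2-f$ are convex.

Let $Y=z\exp(d\xi-d^2/2)$, where $z>0$ and $\xi$ is standard normal. As $\mathbb E[Y]=z$, Jensen's inequality applied to $g_1-f$ and $g_2-f$ gives
$$\mathbb E[f(Y)]-f(z)\le\min_{l=1,2}\big(\mathbb E[g_l(Y)]-g_l(z)\big)=d^2\min(1,z).\tag{1}$$

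Let $Z_t$ be $\theta$ times the likelihood ratio of $\nu'$ to $\nu$ after $t$ rounds, and let $I_t$ be the arm played in round $t$. Then
$$\begin{aligned}\mathbb E_\nu[f(Z_T)]-f(\theta)&\le\sum_{t=1}^T\mathbb E_\nu\big[d_{I_t}^2\min(1,Z_{t-1})\big]\\&\le\sum_{k\in D}d_k^2\,\mathbb E_\nu[N_k]+\theta\sum_{k\in D'}d_k^2\,\mathbb E_{\nu'}[N_k].\end{aligned}$$
The first step applies (1) conditionally on the past and on $I_t$. The second bounds the minimum by $1$ when $I_t\in D$, and otherwise bounds it by $Z_{t-1}$ and changes the measure.

On the other hand,
$$\mathbb E_\nu[f(Z_T)]=\mathbb E_\nu\big[f(Z_T)\,\mathbb I[Z_T\le1]\big]+\theta\,\mathbb E_{\nu'}\Big[\frac{f(Z_T)}{Z_T}\,\mathbb I[Z_T>1]\Big].$$
On $F$, the strong law of large numbers, applied to each arm, gives $Z_T\to0$ almost surely under $\nu$ and $Z_T\to\infty$ almost surely under $\nu'$. By Fatou's lemma, the lower limit of the right side is at least $2\mathbb P_\nu[F]+2\theta\mathbb P_{\nu'}[F]$. □

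**Theorem 3.2.** *Let $\nu$ be a proper Gaussian problem, and set $Q_i=\sum_{j\in\mathcal G}(\mu_j-\mu_i)^2$. Every symmetric algorithm with finite regret on $\nu$ satisfies $\mathbb E_\nu[N_i]\ge2/Q_i$ for all $i\in\mathcal B$. In particular,*
$$\mathrm{OPT}(\nu)\ge\sum_{i\in\mathcal B}\frac{2(\bar\mu-\mu_i)}{Q_i}.$$

*Proof.* Fix $i\in\mathcal B$ and $j\in\mathcal G$, and obtain $\nu'$ by exchanging these two arms. We apply Lemma 3.1 with $D=\{i\}$, $D'=\{j\}$ and $\theta=1$. By symmetry, $\mathbb E_{\nu'}[N_j]=\mathbb E_\nu[N_i]$ and $\mathbb P_{\nu'}[F]=\mathbb P_\nu[F]\ge\mathbb P_\nu[N_j=\infty]$. Therefore
$$(\mu_j-\mu_i)^2\,\mathbb E_\nu[N_i]\ge2\,\mathbb P_\nu[N_j=\infty].$$
Since the regret is finite, some sufficient arm is played infinitely often almost surely. Summing over $j\in\mathcal G$ gives the claim. □

This extends the bound $\mathbb E[N_i]\ge1/\Delta_i^2$ behind Theorem 3.3 of Rouyer et al. (2024) to several sufficient arms.

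To see that the constant is optimal, consider the rule `restart`$(S')$. It picks an arm uniformly at random and plays it until the rewards of the current run average at most $S'$. It then starts a new run in the same way. For $x>0$, let $p(x)$ be the probability that all partial sums of an i.i.d. $\mathcal N(x,1)$ sequence are positive. Proposition A.2 recalls that $p(x)\sim\sqrt2\,x$ as $x\to0$.

**Proposition 3.3.** *Consider a Gaussian problem in which no mean equals $S'$ and some mean exceeds it. For every arm with $\mu_i<S'$, the rule* `restart`$(S')$ *satisfies*
$$\mathbb E[N_i]=\frac{1}{p(S'-\mu_i)\sum_{j:\mu_j>S'}p(\mu_j-S')}.$$

*Proof.* A run lasts forever with probability $q=\frac1K\sum_{j:\mu_j>S'}p(\mu_j-S')$, so the expected number of runs is $1/q$. By Proposition A.2, each run that is started contributes $1/(Kp(S'-\mu_i))$ plays of arm $i$ in expectation. □

Suppose now that $\nu$ has $m$ sufficient arms with a common mean, and $n$ insufficient arms whose common mean is lower by $\Delta$. We place $S'$ midway between the two means. Proposition 3.3 and Theorem 3.2 then give
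$$\mathrm{OPT}(\nu)=(1+o(1))\,\frac{2n}{m\Delta}\qquad\text{as }\Delta\to0.\tag{2}$$
The position of $S$ is thus irrelevant to the oracle.

## 4 The Price of Unbalanced Gaps

This section proves our main result.

**Theorem 4.1.** *There is a universal constant $C$ such that for all $K\ge2$ and $\kappa\ge1$,*
$$\frac K8\log\Big(1+\frac\kappa K\Big)\le\Pi(K,\kappa)\le C\,K\log\Big(1+\frac\kappa K\Big).$$
*The upper bound is attained by an algorithm that does not know $\kappa$.*

### 4.1 Lower Bound

We prove a stronger statement, which relates the two directions of imbalance.

**Theorem 4.2.** *For all $K\ge2$ and $\kappa\ge1$, every algorithm satisfies*
$$r_+\ge\frac K8\log\Big(1+\frac{\kappa^2}{K\,r_-}\Big).$$

*Proof.* We may assume that $r_+$ and $r_-$ are finite. Let $\rho\ge1$ solve $(1+\rho)^2=4\rho\kappa$, so that $\kappa\le\rho$ and $1+\rho\le4\kappa$. For small $a>0$, set $b=\rho a$ and $\Delta=a+b$. Choose positive integers with $m+n=K$, and let $s=m/n$.

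The problem $\nu\in\mathcal E_+$ has $m$ arms of mean $S+a$ and $n$ arms of mean $S-b$. The problem $\nu'\in\mathcal E_-$ is its reflection about $S$. We apply Lemma 3.1, taking for $D$ and $D'$ the insufficient arms of $\nu$ and $\nu'$. The event $F$ is certain, so
$$\frac{4b^2}{\Delta}\bar{\mathcal R}(\nu)+\theta\,\frac{4a^2}{\Delta}\bar{\mathcal R}(\nu')\ge4+2\log\theta.\tag{3}$$
By (2), $\bar{\mathcal R}(\nu)\le(1+o(1))\,2r_+/(s\Delta)$ and $\bar{\mathcal R}(\nu')\le(1+o(1))\,2sr_-/\Delta$. Also, $4b^2/\Delta^2=\rho/\kappa$ and $4a^2/\Delta^2=1/(\rho\kappa)$. Letting $a\to0$ gives
$$\frac\rho s\,r_++\theta\,\frac s\rho\,r_-\ge\kappa\,(2+\log\theta).\tag{4}$$
We set $\sigma=\kappa^2/r_-$, divide by $\kappa$ and use $\kappa\le\rho\le4\kappa$:
$$\frac{4r_+}{s}+\theta\,\frac s\sigma\ge2+\log\theta.\tag{5}$$
Whenever $s\le\sigma$, the choice $\theta=\sigma/s$ yields $r_+\ge\frac s4\log(e\sigma/s)$. It remains to choose $s$.

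- If $\sigma\ge K-1$, take $n=1$. Then $s=K-1\ge K/2$ and $e\sigma/s\ge1+\sigma/K$, which proves the claim.
- If $1\le\sigma<K-1$, let $x=K/(1+\sigma)>1$ and $n=\lceil x\rceil\le2x$. Then $m=\lfloor\sigma x\rfloor\ge\sigma x/2$, so $\sigma/4\le s\le\sigma$. The function $s\log(e\sigma/s)$ increases on this range, which gives $r_+\ge\frac\sigma{16}\log(4e)\ge\sigma/8$.
- If $\sigma<1$, then $r_+\ge1\ge\sigma/8$.

The last two cases are concluded by $\sigma\ge K\log(1+\sigma/K)$. □

The lower bound of Theorem 4.1 follows. Either $r_-\ge\kappa\ge K\log(1+\kappa/K)$, or $\kappa^2/r_-\ge\kappa$ and Theorem 4.2 gives the bound for $r_+$.

*Remark 4.3.* For $K=2$ and $\theta=\rho^2$, inequality (3) gives
$$\max\big(\bar{\mathcal R}(\nu),\bar{\mathcal R}(\nu')\big)\ge\frac{1+\log\rho}{2\Delta}\ge\frac{\max\{1,\log(\Delta/a)\}}{2\Delta}.$$
This is Theorem 4.1 of Rouyer et al. (2024), with a constant four times larger.

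*Remark 4.4.* The phenomenon does not require almost all arms to be sufficient. Let $K=2m$, and let $\nu$ have $m$ arms at each of the two levels. Reflect its sufficient arms and only its $n$ least played insufficient arms. The resulting problem is in $\mathcal E_-$, and `restart`$(S+b/2)$ bounds its oracle regret by $O(m/(nb))$. As $\mathrm{OPT}(\nu)=O(1/b)$, Lemma 3.1 again gives (5) for $s=m/n$, up to a constant factor on the left side.

### 4.2 Upper Bound

For $n\ge1$ and $x>0$, and with $\log_+=\max(\log,0)$, we define
$$u_{k,n}(x)=\hat\mu_{k,n}+\sqrt{\frac8n\log_+\frac1{nx^2}},\qquad U_{k,n}=\max\{x\in(0,1]:u_{k,n}(x)\ge S+x\},$$
and we set $U_{k,0}=1$. The function $u_{k,n}(x)-x$ is continuous, decreasing, and unbounded near $0$. Hence $U_{k,n}$ is well defined, and for $x\le1$ we have $U_{k,n}\ge x$ exactly when $u_{k,n}(x)\ge S+x$.

The index $U_{k,n}$ is the largest excess gap that is still plausible for arm $k$. Algorithm 1 divides it by a random weight. The few arms with small weights are examined for small excess gaps, while the others are only examined for large ones.

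> **Algorithm 1:** `ranked-UCB`
>
> **Input:** $K$, $S$, a number of ranks $M\in\{1,\dots,K\}$, an exponent $\gamma\in(0,2)$.
>
> Draw $\ell_1,\dots,\ell_K$ independently and uniformly from $\{1,\dots,M\}$, and set $W_k=\ell_k^{1/\gamma}$.
>
> **For** $t=1,2,\dots$, with $n_k$ the number of earlier plays of arm $k$:
>
> - if $\max_kU_{k,n_k}\ge1/t$, play an arm maximizing $U_{k,n_k}/W_k$ (a *regular* round);
> - otherwise, play an arm maximizing $u_{k,n_k}(1/t)$ (a *fallback* round).

Below, $C_\gamma$ denotes a constant that depends only on $\gamma$ and may change between occurrences.

**Theorem 4.5.** *Consider a realizable sub-Gaussian problem. Let $a_{(1)}\ge a_{(2)}\ge\dots$ be its excess gaps, padded with zeros, and set*
$$\lambda=\Big(\frac1M\sum_{j=1}^Ma_{(j)}^\gamma\Big)^{1/\gamma},\qquad\beta_i=b_i+\lambda.$$
*Then* `ranked-UCB` *satisfies, for every $i\in\mathcal B$,*
$$\mathbb E[N_i]\le\frac{C_\gamma}{\beta_i^2}\log\Big(1+\frac{\beta_i^\gamma}{M\lambda^\gamma}\Big).\tag{6}$$
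*On a non-realizable problem, it satisfies $R_T\le C_\gamma\sum_{i:\Delta_i>0}\log(T)/\Delta_i$ for all $T\ge K$.*

The proof is in Appendix B. For $M=\gamma=1$ we have $\lambda=\Delta_*$ and $\beta_i=\Delta_i$, so
$$\bar{\mathcal R}\le C\sum_{i\in\mathcal B}\frac{\log(1+\Delta_i/\Delta_*)}{\Delta_i}.$$
The logarithm depends neither on $K$ nor on the scale of the gaps, and for two arms the bound matches Remark 4.3 up to a constant. To compete with the oracle, we take $M=K$ instead.

**Corollary 4.6.** *Let $M=K$. For $\gamma=1$,* `ranked-UCB` *attains the upper bound of Theorem 4.1. For every $\gamma\in(0,2)$ and all $\kappa\ge1$ simultaneously, it satisfies*
$$r_-\le C_\gamma\,\kappa^{2-\gamma}\qquad\text{and}\qquad r_+\le C_\gamma\,K\log\Big(1+\frac{\kappa^\gamma}K\Big).$$

*Proof.* By Theorem 3.2, it suffices to bound $Q_i\,\mathbb E[N_i]$ for each $i\in\mathcal B$. Let $m=|\mathcal G|$, $a_{\min}=\min_{j\in\mathcal G}a_j$ and $A=\sum_{j\in\mathcal G}a_j^\gamma=K\lambda^\gamma$. The function $\phi(x)=x^{-2}\log(1+x^\gamma/A)$ is decreasing and at most $x^{\gamma-2}/A$. Therefore
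$$\begin{aligned}Q_i\,\mathbb E[N_i]&\le C_\gamma\big(\Delta_*^{2-\gamma}A+mb_i^2\big)\,\phi(\beta_i)\\&\le C_\gamma\Big[(\Delta_*/\beta_i)^{2-\gamma}+m\log(1+b_i^\gamma/A)\Big]\\&\le C_\gamma\Big[\min\{\Delta_*/b_i,\,K^{1/\gamma}\}^{2-\gamma}+K\log\Big(1+\frac{(b_i/a_{\min})^\gamma}K\Big)\Big].\end{aligned}$$
The first step uses (6) and $(a_j+b_i)^2\le2\Delta_*^{2-\gamma}a_j^\gamma+2b_i^2$. The second uses the two properties of $\phi$. The third uses $\lambda\ge\Delta_*K^{-1/\gamma}$, $A\ge ma_{\min}^\gamma$, and the fact that $m\log(1+y/m)$ increases with $m$.

On $\mathcal E$, both $\Delta_*/b_i$ and $b_i/a_{\min}$ are at most $4\kappa$. The claim for $\gamma=1$ follows from $\min\{\kappa,K\}\le2K\log(1+\kappa/K)$. For the other two claims, note that $\Delta_*/b_i\le1$ on $\mathcal E_+$ and $b_i/a_{\min}\le1$ on $\mathcal E_-$. In each case the corresponding term in the bracket is at most $1$. □

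This completes the proof of Theorem 4.1. By Theorem 4.2, every algorithm with $r_-=O(\kappa^{2-\gamma})$ has $r_+=\Omega(K\log(1+\kappa^\gamma/K))$. The trade-off in Corollary 4.6 is therefore optimal for each $\gamma$, uniformly in $K$ and $\kappa$. Either direction of imbalance alone costs an arbitrarily small power of $\kappa$. With many arms, however, the two exponents must add up to at least $2$.

## 5 The Exact Price for Small Gaps

When the gaps are small compared with the noise, the constants can be determined as well. Let $\Pi_0(K,\kappa)$ be the limit, as $\delta\to0$, of the price restricted to problems with $|\mu_k-S|\le\delta$ for all $k$. The limit exists by monotonicity.

**Theorem 5.1.** *For all $K\ge2$ and $\kappa\ge1$,*
$$\kappa\Big(1-\frac{64\kappa^2}{K^2}\Big)\le\Pi_0(K,\kappa)\le\kappa.$$
*If $\kappa=\frac{K^2}{4m(K-m)}$ for an integer $1\le m<K$, then $\Pi_0(K,\kappa)=\kappa$. The upper bound is attained by* `restart`$(S)$.

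*Proof.* By Proposition 3.3, uniformly over the restricted class as $\delta\to0$, the rule `restart`$(S)$ satisfies
$$\mathbb E[N_i]=(1+o(1))\,\frac2{\sum_{j\in\mathcal G}4a_jb_i}\le(1+o(1))\,\kappa\,\frac2{\sum_{j\in\mathcal G}(a_j+b_i)^2}.$$
The last fraction is the lower bound of Theorem 3.2, so $\Pi_0\le\kappa$.

Inequality (4) was obtained with $a\to0$, so it also holds for the restricted class. With $\theta=1$ and $v=\rho/s$, it gives
$$\Pi_0\ge\kappa\,\frac{2v}{1+v^2}\ge\kappa\,\big(1-(1-v)^2\big).$$
If $\kappa=K^2/(4m(K-m))$, we may assume $m\ge K/2$. Then $\rho=m/(K-m)$, and we can take $v=1$.

For the general bound we may assume $K>8\kappa$. Let $x=K/(1+\rho)$, which lies in $[K/(4\kappa),K/2]$, and take $n=\lfloor x\rfloor$. Then
$$1\ge v=\frac nx\cdot\frac{K-x}{K-n}\ge\Big(1-\frac1x\Big)^2,$$
so $1-v\le2/x\le8\kappa/K$. □

For example, take $100$ arms and allow one gap to be $99$ times the other. For small gaps, the best possible ratio to the oracle is then exactly $2500/99\approx25.3$.

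## 6 Discussion

The logarithmic cost of unbalanced gaps is a feature of problems with few arms. With many arms, a learner cannot be robust to the position of the threshold and also profit fully from the number of sufficient arms. The loss is the squared ratio of the arithmetic and geometric means of the two gaps.

Theorems 4.1, 4.2 and 5.1 hold unchanged for the regret $\sum_ib_i\,\mathbb E[N_i]$ of Michel et al. (2023). Indeed, Theorem 3.2 and our upper bounds hold arm by arm, and the two regrets are proportional on each problem used in the proof of Theorem 4.2.

Our results are theoretical, and we have not optimized the large constants in the analysis of `ranked-UCB`. The exact constant for $\kappa$ larger than $K$ remains open, as does the price for a learner that is told the number of sufficient arms.

## A Useful Results

**Proposition A.1** (Lattimore & Szepesvári, 2020, Theorem 9.2). *For every arm $k$, integer $L\ge1$ and $y>0$,*
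$$\mathbb P\big[\exists n\le L:\ n(\mu_k-\hat\mu_{k,n})\ge y\big]\le e^{-y^2/(2L)}.$$
*The same bound holds for upward deviations.*

**Proposition A.2.** *Let $x>0$, and let $\tau$ be the first $n\ge1$ at which a random walk from $0$ with $\mathcal N(-x,1)$ steps is nonpositive. Then $\mathbb E[\tau]=1/p(x)$. Moreover, $p(x)/(\sqrt2\,x)\to1$ as $x\to0$.*

Both facts are classical, and the second is contained in Chang & Peres (1997). For the first, reversing the first $n$ steps shows that $\mathbb P[\tau>n]$ is the probability of a strict record at time $n$. Hence $p(x)\,\mathbb P[\tau>n]$ is the probability that the overall maximum is attained at time $n$. These probabilities sum to $1$ over $n\ge0$.

## B Analysis of the `ranked-UCB` Algorithm

The analysis compares the index of an insufficient arm with a level below which the largest weighted index never falls. We define
$$V_j=\inf_{n\ge0}U_{j,n},\qquad\Lambda=\max_{j\in\mathcal G}\frac{V_j}{W_j},\qquad J_i(x)=\big|\{n\ge0:U_{i,n}\ge x\}\big|.$$
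The index of a sufficient arm rarely falls far below its excess gap.

**Lemma B.1.** *For $j\in\mathcal G$ and $x>0$, $\ \mathbb P[V_j<x]\le(8x/a_j)^4$.*

Through the random ranks, the sufficient arms jointly behave like one arm with excess gap $\lambda$.

**Lemma B.2.** *Let $c_\gamma=16(9/\gamma)^{1/\gamma}$. For $y>0$, $\ \mathbb P[\Lambda<y]\le(c_\gamma y/\lambda)^4$.*

The last two lemmas control the insufficient arms and the fallback rounds.

**Lemma B.3.** *For $i\in\mathcal B$ and $x>0$,*
$$\mathbb E[J_i(x)]\le76\,\psi_i(x),\qquad\text{where}\quad\psi_i(x)=\frac{\log\big(e(1+b_i/x)\big)}{(x+b_i)^2}.$$

**Lemma B.4.** *For every arm $k$,*
$$\sum_{t>K}\mathbb P\big[\exists\,1\le n<t:\ u_{k,n}(1/t)<\mu_k+1/t\big]\le\frac3{K^2}.$$

*Proof of Theorem 4.5.* An unplayed arm has index $1$. A fallback round can thus occur only after every arm has been played, and in particular only for $t>K$.

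**Realizable case.** Fix $i\in\mathcal B$, and write $\beta=\beta_i$ and $z=(\beta/\lambda)^\gamma\ge1$.

In a fallback round $t$, any sufficient arm $j$ has $u_{j,n_j}(1/t)<S+1/t<\mu_j+1/t$. By Lemma B.4, the expected number of such rounds is at most $3/K^2$. This is absorbed by the right side of (6), because $\beta\le2$ and $M\le K$ imply $\beta^{-2}\log(1+z/M)\ge1/(8K)$.

If arm $i$ is played in a regular round, then $U_{i,n_i}\ge W_i\Lambda$. Each value of $n_i$ occurs in at most one play of $i$, so there are at most $J_i(W_i\Lambda)$ such rounds.

The function $\psi_i$ is decreasing. With $v=1+b_i/x$, we have $x^2\psi_i(x)=\log(ev)/v^2$, which is at most $1$ and increases with $x$. Consequently $\psi_i(wx)\le\psi_i(x)\max(1,w^{-2})$ for all $w>0$. We obtain
$$\begin{aligned}\mathbb E[J_i(W_i\Lambda)]&\le76\,\mathbb E[\psi_i(W_i\Lambda)]\\&\le76\,\mathbb E[\psi_i(W_i\lambda)]\ \mathbb E\big[\max(1,\lambda^2/\Lambda^2)\big]\\&\le152\,c_\gamma^2\ \mathbb E[\psi_i(W_i\lambda)].\end{aligned}$$
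The first two steps use Lemma B.3 and the mutual independence of $\Lambda$, $W_i$ and the rewards of arm $i$. The third integrates the bound $\mathbb P[\lambda^2/\Lambda^2>v]\le c_\gamma^4/v^2$ from Lemma B.2, which also shows that $\Lambda>0$ almost surely.

It remains to average over the rank $\ell$ of arm $i$. Let $x=\ell^{1/\gamma}\lambda=\beta(\ell/z)^{1/\gamma}$. If $\ell\le z$, then $\beta\le x+b_i\le2\beta$, so $\psi_i(x)\le\beta^{-2}\log(2e\beta/x)$. If $\ell>z$, we use $\psi_i(x)\le x^{-2}$. In both cases $\beta^2\psi_i(x)\le g(\ell/z)$ for the decreasing function
$$g(v)=\begin{cases}2+\frac1\gamma\log\frac1v,&v\le1,\\ v^{-2/\gamma},&v>1.\end{cases}$$
Comparing the sum over ranks with an integral gives
$$\beta^2\,\mathbb E[\psi_i(W_i\lambda)]\le\frac zM\int_0^{M/z}g(v)\,dv\le\begin{cases}2+\frac1\gamma\big(1+\log\frac zM\big),&M\le z,\\[2pt] \frac zM\big(2+\frac1\gamma+\frac\gamma{2-\gamma}\big),&M>z.\end{cases}$$
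Both expressions are at most $C_\gamma\log(1+z/M)$, which proves (6).

**Non-realizable case.** Fix an arm $i$ with $\Delta_i>0$, and note that $\Delta_i\le b_i\le1$.

In a regular round $t\le T$, some arm has weighted index at least $x=1/(TM^{1/\gamma})$. If $i$ is played, then $U_{i,n_i}\ge x$, since $W_i\ge1$. By Lemma B.3, the expected number of these plays is at most $76\log(2eTM^{1/\gamma})/\Delta_i^2$.

Suppose that $i$ is played in a fallback round $t\le T$, and fix an optimal arm $k$. Then $u_{k,n_k}(1/t)<\mu^*$ or $u_{i,n_i}(1/t)\ge\mu^*$. By Lemma B.4, the first case accounts for at most $3/K^2$ rounds in expectation. In the second case the confidence width is at most $\sqrt{16\log(T)/n_i}$, so either $n_i<64\log(T)/\Delta_i^2$ or $\hat\mu_{i,n_i}-\mu_i\ge\Delta_i/2$. The expected number of these plays is at most
$$\frac{64\log T}{\Delta_i^2}+\sum_{n\ge1}e^{-n\Delta_i^2/8}\le\frac{64\log T+8}{\Delta_i^2}.$$
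We multiply the three contributions by $\Delta_i$, use $M\le K\le T$, and sum over $i$. □

### B.1 Proofs of the Lemmas

#### B.1.1 Sufficient Arms

*Proof of Lemma B.1.* Write $a=a_j$. We may assume $x\le a/8$, as the bound is otherwise trivial. If $V_j<x$, then $u_{j,n}(x)<S+x$ for some $n\ge1$. When $2^l\le n<2^{l+1}$, this implies
$$n(\mu_j-\hat\mu_{j,n})\ge\frac{2^la}2+\sqrt{8\cdot2^l\log_+\frac1{2^{l+1}x^2}}.$$
Let $y_l=2^la^2/16$. Then
$$\mathbb P[V_j<x]\le\sum_{l\ge0}(2^{l+1}x^2)^2e^{-y_l}=1024\Big(\frac xa\Big)^4\sum_{l\ge0}y_l^2e^{-y_l}\le\frac{8192}3\Big(\frac xa\Big)^4.$$
The first step applies Proposition A.1 with $L=2^{l+1}$ and drops the cross term in the square. The last step uses $y_l^2e^{-y_l}\le\frac83\int_{y_l/2}^{y_l}ye^{-y}dy$ and the fact that these intervals do not overlap. Finally, $8192/3<8^4$. □

*Proof of Lemma B.2.* Let $h_j=(a_j/(16y))^\gamma$. Conditioning on the rank and applying Lemma B.1 gives
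$$q_j:=\mathbb P[V_j<yW_j]\le\mathbb E\Big[\min\Big\{1,\ \tfrac1{16}(\ell_j/h_j)^{4/\gamma}\Big\}\Big].$$
We claim that $h_j\ge1$ implies
$$q_j\le\Big(1+\frac{\gamma h_j}{9M}\Big)^{-4/\gamma}.\tag{7}$$
If $h_j\le M$, then $\ell_j\le h_j$ with probability at least $h_j/(2M)$. Hence $q_j\le1-\frac{15h_j}{32M}\le e^{-4h_j/(9M)}$, which implies (7). If $h_j>M$, then $q_j\le(2^\gamma h_j/M)^{-4/\gamma}$, and (7) follows from $2^\gamma\ge1+\gamma/9$.

Let $H=(\lambda/(16y))^\gamma$. The values $h_j$ of the $M$ largest excess gaps sum to $MH$, and those below $1$ contribute at most $M$. By independence and (7),
$$\mathbb P[\Lambda<y]=\prod_{j\in\mathcal G}q_j\le\Big(1+\frac\gamma9(H-1)\Big)^{-4/\gamma}\le\Big(\frac{\gamma H}9\Big)^{-4/\gamma}=\Big(\frac{c_\gamma y}\lambda\Big)^4,$$
where the first inequality uses $\prod_j(1+v_j)\ge1+\sum_jv_j$ for $v_j\ge0$. □

#### B.1.2 Insufficient Arms and Fallback Rounds

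*Proof of Lemma B.3.* For $x>1$ we have $J_i(x)=0$. Otherwise, let $d=x+b_i\le2$ and $n_0=64d^{-2}\log(ed/x)$. For $n\ge n_0$ we have $\log_+(1/(nx^2))\le2\log(d/x)$, so the confidence width in $u_{i,n}(x)$ is at most $d/2$. The event $U_{i,n}\ge x$ then forces $\hat\mu_{i,n}-\mu_i\ge d/2$. Therefore
$$\mathbb E[J_i(x)]\le1+n_0+\sum_{n\ge1}e^{-nd^2/8}\le\frac{4+64\log(ed/x)+8}{d^2}\le76\,\psi_i(x).\qquad\square$$

*Proof of Lemma B.4.* Let $t\ge3$ and $1\le n<t$. Since $t^2/n\ge t$, the event $u_{k,n}(1/t)<\mu_k+1/t$ implies
$$\sqrt n\,(\mu_k-\hat\mu_{k,n})>\sqrt{8\log t}-t^{-1/2}>0.$$
Its probability is at most $t^{-4}\exp\big(\sqrt{8\log(t)/t}\big)\le6t^{-4}$, because $\log(t)/t\le1/e$. A union bound over $n$ and the estimate $\sum_{t>K}6t^{-3}\le3/K^2$ complete the proof. □
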